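\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\T}{\mathsf{T}}
\newcommand{\hb}{\hat{\bm\beta}}
\newcommand{\hS}{\hat{\bm\Sigma}}
\newcommand{\hp}{\hat{\bm\pi}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Regret Bound for Reluctant Transfer Learning of Individualized Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individualized treatment rule (ITR) learned in one population may need revision before it is used in another. Reluctant Transfer Learning (RTL), due to Oh and Qian, revises a source model by adding an $\ell_1$-penalized shift, and comes with a regret bound whose estimation error is of order $p/\min(n_t,n_s)$. Here $p$ is the model dimension, and $n_t$ and $n_s$ are the target and source sample sizes. We give a short, self-contained proof of that bound. The source estimator determines where the penalty is centered, but it has no effect on the largest slope of the penalty, and the slope is all that the proof needs. Neither the source error nor the shift error has to be analyzed. As a by-product, the estimation error becomes $p/n_t$, the source estimator may be arbitrary, and the leading constant is no larger than before. We also extend the original bound to adaptive Lasso weights.
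\end{abstract}

\section{Introduction}\label{sec1}

A clinical site with few patients has good reason to borrow a treatment model from a larger site. It also has reason for caution, since a treatment may act differently at the two sites. A regret bound addresses this concern by limiting the mean outcome that is lost when the resulting individualized treatment rule (ITR) is followed in place of the optimal one. For rules derived from a regression fit, \citet{murphy2005} bounded the regret in terms of prediction error. \citet{qian2011} sharpened the bound under a margin condition, in parallel with results for plug-in classifiers \citep{audibert2007}.

Several transfer learning methods penalize the $\ell_1$ distance from an initial estimate \citep{takada2020,bastani2021,li2022}. For sparse regression, \citet{takada2020} showed that such an estimator can remain consistent when the initial estimate is wrong. For fixed dimension and a consistent initial estimate, \citet{takada2023} obtained the root-$n$ rate under tuning of order at most $\sqrt n$. \citet{oh2025} brought this type of penalty to ITR estimation under the name Reluctant Transfer Learning (RTL). Their Theorem~1 is a regret bound that permits multiple treatment arms and a misspecified linear model.

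The only proof of that theorem known to us is the original one. It splits the error of the RTL estimator into a source error and a shift error. It then splits the shift error three ways, using the closed form of an auxiliary unpenalized estimator. The distance between the penalized and unpenalized estimators is bounded by reference to Lemma~1 of \citet{oh2020}; an inequality of this kind is derived in \citet[(6.1)--(6.3)]{zou2009}. The pieces are reassembled, and Theorem~3.1 of \citet{qian2011} is invoked to pass to the regret. Along the way the source error enters twice, with opposite signs, and each occurrence is bounded separately.

In this note, we replace both decompositions, the auxiliary estimator, and the lemma comparing the two estimators by one observation: whatever the source estimate is, the RTL estimator nearly solves the target normal equations. This is the familiar fact that a Lasso solution satisfies the Dantzig constraint \citep{lounici2008,bickel2009}. We then pass to the regret directly, by a multi-armed form of the truncation in \citet[Lemma~5.2]{audibert2007}, which recovers the inequality of \citet{qian2011} up to its constant. Neither device is new. Our contribution is to show that together they prove the theorem, in a stronger form, with no reference to the source population.

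Section~\ref{sec2} describes RTL and states the regret bound. Section~\ref{sec3} examines the role of the penalty weights, and Section~\ref{sec4} closes with a discussion. The Appendix contains the proofs, which rely on none of the results cited above.

\section{Regret of Reluctant Transfer Learning in \texorpdfstring{$\ell_1$}{l1}-Penalized Regressions}\label{sec2}

The target data are $n_t$ independent copies of $(Y_t,\bm O_t,\bm A_t)$, consisting of an outcome, covariates, and a treatment from a finite set $\mathcal A_t$, assigned with probabilities $p(\bm a|\bm o)$. We write $E_n$ for the average over this sample, and $E$ for the expectation over a new target observation with all fitted quantities held fixed. Let $Q_t^o(\bm o,\bm a)=E(Y_t\mid \bm O_t=\bm o,\bm A_t=\bm a)$. An ITR $\bm\pi$ has value $V(\bm\pi)=E[Q_t^o(\bm O_t,\bm\pi(\bm O_t))]$, so an optimal ITR $\bm\pi_t^o$ selects a maximizer of $Q_t^o(\bm o,\cdot)$. The margin $M(\bm o)$ is the gap between the two largest distinct values of $Q_t^o(\bm o,\cdot)$, with $M(\bm o)=\infty$ if all treatments tie.

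Let $\bm\Phi_t=\bm\Phi(\bm O_t,\bm A_t)\in\mathbb R^p$ be a feature vector, where $p$ may grow with $n_t$, and let $\hb_s\in\mathbb R^p$ be an estimate from $n_s$ source observations. Given $\lambda_n\ge0$ and possibly data-dependent weights $w_j\ge0$, RTL computes
\begin{equation}\label{obj}
\hat{\bm\theta}\in\arg\min_{\bm\theta}\Big\{n_tE_n\big(Y_t-\bm\Phi_t^\T\hb_s-\bm\Phi_t^\T\bm\theta\big)^2+\lambda_n\sum_{j=1}^pw_j|\theta_j|\Big\}.
\end{equation}
It returns $\hb_t=\hb_s+\hat{\bm\theta}$ and a rule $\hp_t(\bm o)\in\arg\max_{\bm a\in\mathcal A_t}\bm\Phi(\bm o,\bm a)^\T\hb_t$.

Let $\bm\beta_t^*$ minimize $E(Y_t-\bm\Phi_t^\T\bm\beta)^2$, and put $\bm\Sigma=E[\bm\Phi_t\bm\Phi_t^\T]$ and $\hS=E_n[\bm\Phi_t\bm\Phi_t^\T]$. We use the conditions of \citet{oh2025}, in which the constants do not depend on $p$ or on the sample sizes:
\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} The residual $\varepsilon_t=Y_t-\bm\Phi_t^\T\bm\beta_t^*$ satisfies $E\varepsilon_t=0$ and $E\varepsilon_t^2=\sigma^2<\infty$.
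\item\label{a2} Every coordinate of $\bm\Phi_t$ is at most $U$ in absolute value.
\item\label{a3} The eigenvalues of $\bm\Sigma$ lie in $[b,B]$, where $b>0$.
\item\label{a4} In the Frobenius norm, $\|\hS-\bm\Sigma\|_F\to_p0$.
\item\label{a5} The tuning parameter satisfies $\lambda_n/\sqrt{n_t}\to0$.
\end{enumerate}

\noindent\textbf{Remark.} \citet{oh2025} state no condition on the weights, but set $w_j=1$ in their proof. Some restriction is unavoidable (Section~\ref{sec32}). We allow any weights with $\|\bm w\|_2^2=O_P(p)$, which includes theirs.

\begin{theorem}\label{thm1}
Let \ref{a1}--\ref{a5} hold, with $\|\bm w\|_2^2=O_P(p)$. Let $S>0$, $C>0$ and $\eta\ge0$ be constants such that $p(\bm a|\bm o)\ge S^{-1}$ for every $(\bm o,\bm a)$ and
\begin{equation}\label{margin}
P\big(M(\bm O_t)\le\tau\big)\le C\tau^\eta\qquad\text{for every }\tau>0.
\end{equation}
Then, for any source estimator $\hb_s$,
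\begin{equation}\label{ub}
V(\bm\pi_t^o)-V(\hp_t)\le K\Big[E\big(\bm\Phi_t^\T\bm\beta_t^*-Q_t^o\big)^2+O_P\Big(\frac{p}{n_t}\Big)\Big]^{(1+\eta)/(2+\eta)},
\end{equation}
where $K=\big(2^{3+2\eta}S^{1+\eta}C\big)^{1/(2+\eta)}$.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item Theorem~1 of \citet{oh2025} assumes that $\hb_s$ is root-$(n_s/p)$ consistent. It asserts \eqref{ub} with $p/\min(n_t,n_s)$ in place of $p/n_t$, and with $\tilde C'=(2^{3+4\eta}S^{1+\eta}C)^{1/(2+\eta)}$ in place of $K$. Since $p/n_t\le p/\min(n_t,n_s)$ and $K\le\tilde C'$, it follows from Theorem~\ref{thm1}.
\item The linear model may be misspecified, the errors may be heteroscedastic, and the optimal treatment need not be unique. The estimator $\hb_s$ may be inconsistent, and may depend on the target data.
\end{enumerate}

\section{Impact of the Penalty Weights}\label{sec3}

This section concerns weights beyond those treated in the original proof. It is not used in proving Theorem~\ref{thm1}.

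\subsection{Adaptive weights}\label{sec31}

For applications, \citet{oh2025} recommend adaptive Lasso weights \citep{zou2006,zou2009}, such as $w_j=(|\tilde\theta_j|+1/n_t)^{-\gamma}$ for a pilot estimate $\tilde{\bm\theta}$ and a fixed $\gamma>0$. These weights are designed to diverge on coordinates with no shift. RTL then keeps the source coefficients on those coordinates, and the accuracy of the source matters. Let $\bm\beta_s^*$ be the source counterpart of $\bm\beta_t^*$, and put $\bm\theta^*=\bm\beta_t^*-\bm\beta_s^*$ and $J=\{j:\theta_j^*\ne0\}$.

\begin{proposition}\label{prop1}
In Theorem~\ref{thm1}, weaken the weight condition to $\|\bm w_J\|_2^2=\sum_{j\in J}w_j^2=O_P(p)$, and suppose that $\|\hb_s-\bm\beta_s^*\|_2^2=O_P(p/n_s)$. Then \eqref{ub} holds with $p/\min(n_t,n_s)$ in place of $p/n_t$.
\end{proposition}

The adaptive weights above meet this condition whenever $\max_{j\in J}|\tilde\theta_j-\theta_j^*|\to_p0$ and the nonzero shifts stay away from zero, because then $\max_{j\in J}w_j=O_P(1)$. In particular, they meet it in any fixed model with a consistent pilot.

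\subsection{Unrestricted weights}\label{sec32}

With no condition on the weights, neither form of the bound is true. Consider a trial without covariates in which $n_s=n_t=n$, the treatment $A$ is uniform on $\{-1,1\}$, and $\Phi=A$. For $\mu>0$, let $Y_t=\mu A_t$, $Y_s=-\mu A_s$, and $\hat\beta_s=\beta_s^*=-\mu$. Then \ref{a1}--\ref{a4} hold and the model is correctly specified. With $S=2$, $C=1$ and $\eta=0$, both bounds would give a regret of $O_P(n^{-1/2})$.

The objective in \eqref{obj} is $n(2\mu-\theta)^2+\lambda_nw|\theta|$, which is minimized at zero if $\lambda_nw\ge4n\mu$. In that case RTL chooses the wrong arm, and its regret is $2\mu$. This happens for $\mu=\lambda_n=1$ and $w=4n$. It also happens for $\mu=n^{-1/3}$, $\lambda_n=12n^{1/3}$ and the adaptive weight $w=(2\mu+1/n)^{-1}$. Both choices satisfy \ref{a5}. The second reflects the slow uniform convergence of the adaptive Lasso found by \citet{potscher2009}.

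\section{Discussion}\label{sec4}

The regret bound for RTL follows from a first-order condition, the Pythagorean identity, and a truncation. The penalty enters the proof of Theorem~\ref{thm1} only through its Lipschitz constant. The same argument therefore applies to any penalty whose Euclidean Lipschitz constant is $O_P(\sqrt{n_tp})$, convex or not.

The proof also shows the limits of the result. Under the tuning in Theorem~\ref{thm1}, a poor source model cannot spoil the stated rate. However, the same bound holds for least squares on the target data alone ($\lambda_n=0$), so it does not explain the gains from transfer in the experiments of \citet{oh2025}. Bounds that exhibit such gains use further structure, such as a small or sparse shift \citep{bastani2021,li2022}.

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
Audibert, J.-Y., \& Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{The Annals of Statistics}, 35, 608--633.

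\bibitem[Bastani(2021)]{bastani2021}
Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. \emph{Management Science}, 67, 2964--2984.

\bibitem[Bickel et~al.(2009)]{bickel2009}
Bickel, P. J., Ritov, Y., \& Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{The Annals of Statistics}, 37, 1705--1732.

\bibitem[Li et~al.(2022)]{li2022}
Li, S., Cai, T. T., \& Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society, Series B}, 84, 149--173.

\bibitem[Lounici(2008)]{lounici2008}
Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \emph{Electronic Journal of Statistics}, 2, 90--102.

\bibitem[Murphy(2005)]{murphy2005}
Murphy, S. A. (2005). A generalization error for Q-learning. \emph{Journal of Machine Learning Research}, 6, 1073--1097.

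\bibitem[Oh and Qian(2025)]{oh2025}
Oh, E. J., \& Qian, M. (2025). Reluctant transfer learning in penalized regressions for individualized treatment rules under effect heterogeneity. arXiv:2511.08559.

\bibitem[Oh et~al.(2020)]{oh2020}
Oh, E. J., Qian, M., Cheung, K., \& Mohr, D. C. (2020). Building health application recommender system using partially penalized regression. In \emph{Statistical Modeling in Biomedical Research}. Springer.

\bibitem[P\"otscher and Schneider(2009)]{potscher2009}
P\"otscher, B. M., \& Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. \emph{Journal of Statistical Planning and Inference}, 139, 2775--2790.

\bibitem[Qian and Murphy(2011)]{qian2011}
Qian, M., \& Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \emph{The Annals of Statistics}, 39, 1180--1210.

\bibitem[Takada and Fujisawa(2020)]{takada2020}
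Takada, M., \& Fujisawa, H. (2020). Transfer learning via $\ell_1$ regularization. arXiv:2006.14845.

\bibitem[Takada and Fujisawa(2023)]{takada2023}
Takada, M., \& Fujisawa, H. (2023). Adaptive Lasso, Transfer Lasso, and beyond: An asymptotic perspective. arXiv:2308.15838.

\bibitem[Zou(2006)]{zou2006}
Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association}, 101, 1418--1429.

\bibitem[Zou and Zhang(2009)]{zou2009}
Zou, H., \& Zhang, H. H. (2009). On the adaptive elastic-net with a diverging number of parameters. \emph{The Annals of Statistics}, 37, 1733--1751.

\end{thebibliography}

\section*{Appendix}

We drop the subscript $t$ and write $\bm\Delta=\hb-\bm\beta^*$. The normal equations for $\bm\beta^*$ read $E[\bm\Phi\varepsilon]=\bm0$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}.}
We begin with the coefficients. The penalty in \eqref{obj} is $\lambda_nw_j$-Lipschitz in $\theta_j$. At a minimizer, the $j$th partial derivative of the squared-error term is therefore at most $\lambda_nw_j$ in absolute value, since otherwise a small change in $\theta_j$ would lower the objective. The gradient of that term at $\hat{\bm\theta}$ is $2n(\hS\bm\Delta-E_n[\bm\Phi\varepsilon])$. Together with \ref{a3} and the triangle inequality, this gives
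\[
\big(b-\|\hS-\bm\Sigma\|_F\big)\|\bm\Delta\|_2\;\le\;\|\hS\bm\Delta\|_2\;\le\;\|E_n[\bm\Phi\varepsilon]\|_2+\frac{\lambda_n\|\bm w\|_2}{2n}.
\]
As an average of independent centered vectors, $E_n[\bm\Phi\varepsilon]$ has mean squared norm $E\|\bm\Phi\varepsilon\|_2^2/n\le pU^2\sigma^2/n$. By Markov's inequality, \ref{a5} and the weight condition, the right side is $O_P(\sqrt{p/n})$. By \ref{a4}, the factor on the left tends to $b$ in probability. Hence $\|\bm\Delta\|_2^2=O_P(p/n)$.

Next, let $e(\bm o,\bm a)=\bm\Phi(\bm o,\bm a)^\T\hb-Q^o(\bm o,\bm a)$ and $L=E[e(\bm O,\bm A)^2]$. Conditioning on $(\bm O,\bm A)$ shows that $E[\bm\Phi(Q^o-\bm\Phi^\T\bm\beta^*)]=E[\bm\Phi\varepsilon]=\bm0$, so
\begin{equation}\label{pyth}
L=E(\bm\Phi^\T\bm\beta^*-Q^o)^2+\bm\Delta^\T\bm\Sigma\bm\Delta\le E(\bm\Phi^\T\bm\beta^*-Q^o)^2+B\|\bm\Delta\|_2^2.
\end{equation}

Finally, the regret equals $E[D]$, where $D=Q^o(\bm O,\bm\pi^o(\bm O))-Q^o(\bm O,\hp(\bm O))\ge0$. Since $\hp$ maximizes $Q^o+e$, we have $D\le e(\bm O,\hp(\bm O))-e(\bm O,\bm\pi^o(\bm O))$. The two treatments differ whenever $D>0$, so
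\[
E[D^2]\le2E\sum_{\bm a}e(\bm O,\bm a)^2\le2S\,E\sum_{\bm a}p(\bm a|\bm O)\,e(\bm O,\bm a)^2=2SL.
\]
Moreover, $D>0$ implies $D\ge M(\bm O)$. By \eqref{margin}, for every $\tau>0$,
\[
E[D]\le\tau P(0<D\le\tau)+\frac{E[D^2]}{\tau}\le C\tau^{1+\eta}+\frac{2SL}{\tau}.
\]
Taking $\tau=(2SL/C)^{1/(2+\eta)}$, or letting $\tau\downarrow0$ if $L=0$, yields
\begin{equation}\label{reg}
V(\bm\pi^o)-V(\hp)\le2C^{1/(2+\eta)}(2SL)^{(1+\eta)/(2+\eta)}=KL^{(1+\eta)/(2+\eta)}.
\end{equation}
Substituting \eqref{pyth} and $\|\bm\Delta\|_2^2=O_P(p/n)$ proves \eqref{ub}. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop1}.}
Inequalities \eqref{pyth} and \eqref{reg} hold for any $\hb$, so it suffices to show that $\|\bm\Delta\|_2^2=O_P(p/\min(n,n_s))$. Write $\bm\Delta=\bm u+\bm d$, with $\bm u=\hat{\bm\theta}-\bm\theta^*$ and $\bm d=\hb_s-\bm\beta_s^*$. The objective in \eqref{obj} is no larger at $\hat{\bm\theta}$ than at $\bm\theta^*$, where the residual is $\varepsilon-\bm\Phi^\T\bm d$. Expanding the square gives
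\[
\bm u^\T\hS\bm u-2\bm u^\T\big(E_n[\bm\Phi\varepsilon]-\hS\bm d\big)\le\frac{\lambda_n}{n}\sum_{j=1}^pw_j\big(|\theta_j^*|-|\hat\theta_j|\big)\le\frac{\lambda_n}{n}\|\bm w_J\|_2\|\bm u\|_2,
\]
because the summands are nonpositive for $j\notin J$ and at most $w_j|u_j|$ for $j\in J$. With probability tending to one, $\|\hS-\bm\Sigma\|_F\le b/2$, and then the eigenvalues of $\hS$ lie in $[b/2,2B]$. On that event,
\[
\frac b2\|\bm u\|_2\le2\|E_n[\bm\Phi\varepsilon]\|_2+\frac{\lambda_n}{n}\|\bm w_J\|_2+4B\|\bm d\|_2.
\]
The first two terms on the right are $O_P(\sqrt{p/n})$ as before, and $\|\bm d\|_2=O_P(\sqrt{p/n_s})$ by assumption. The claim follows from $\|\bm\Delta\|_2\le\|\bm u\|_2+\|\bm d\|_2$. \qed

\end{document}
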